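# Online Fair Division with 0/1 Utilities: strategy-proofness costs only a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online food bank model of Aleksandrov, Aziz, Gaspers and Walsh, with 0/1 utilities. We give a randomized mechanism that wastes no item and is strategy-proof in expectation, even if agents know the future. Its worst case competitive ratio is within a factor of 19 of that of every online mechanism, strategy-proof or not. This holds simultaneously for all symmetric, concave, monotone and homogeneous welfare functions of the expected utilities. With $k$ agents, it also gives each agent in expectation an $\Omega(1/\log k)$ fraction of what she could receive from the manipulable BALANCED LIKE mechanism, provided that this is at least $4\ln k+5$ items.

## 1 Introduction

A mechanism that shares out items over time should favour the agents who have so far received little. Unfortunately, this gives agents a reason to stay poor now in order to be favoured later. Aleksandrov et al. [2015] exposed this conflict with two mechanisms. LIKE ignores the past and is strategy-proof. BALANCED LIKE uses the past and achieved better egalitarian welfare in their experiments, but it can be manipulated even with 0/1 utilities.

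How much balance must we give up to get strategy-proofness? We show that, with 0/1 utilities and in terms of worst case competitive ratios, we need give up only a constant factor. One strategy-proof mechanism achieves this for any numbers of agents and items, and for every symmetric, concave, monotone and homogeneous measure of ex ante welfare (Theorem 5). For instance, with $k$ agents and $k$ items, its competitive ratio for Nash welfare is $O(\log k)$, whilst that of LIKE is $\Omega(k/\log k)$. We also compare it with BALANCED LIKE agent by agent (Theorem 2). At the cost of a larger constant, it can be made envy free ex ante up to a factor arbitrarily close to 1 (Theorem 4).

## 2 The Food Bank problem

There is a set $N$ of $k$ agents, the charities. Indivisible items $t=1,\dots,m$ arrive in order. Agent $i$ has utility 1 for each item in a private set $L_i$, and utility 0 for the rest. She bids for a set $B_i$ of items, and is *sincere* if $B_i=L_i$. Let $S_t$ be the set of bidders for item $t$.

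An *online mechanism* gives item $t$ to agent $i$ with a probability $x_i(t)$ that depends only on $S_1,\dots,S_t$. Her expected utility is $u_i=\sum_{t\in L_i}x_i(t)$. The mechanism is *non-wasteful* if every item that has a bidder goes to a bidder. It is *strategy-proof* if, whatever the others bid, sincere bidding maximizes $u_i$. All statements about welfare and envy suppose sincere bids.

LIKE gives each item to a uniformly random bidder, so agent $i$ expects
$$\lambda_i=\sum_{t\in L_i}1/|S_t|.$$
BALANCED LIKE chooses uniformly among the bidders holding the fewest items. The difference can be large.

**Example 1.** The first $(k-1)n$ items are liked by everyone except agent 1. The last $n$ items are liked by everyone. BALANCED LIKE gives every agent $n$ items. LIKE gives agent 1 only $n/k$ in expectation.

BALANCED LIKE is manipulable because skipping an item can pay twice. The agent lowers her own count, and she also raises the count of a rival. Our mechanism removes the second effect.

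## 3 Online fair division with shadows

We build the mechanism in three steps. We first soften BALANCED LIKE. We then let each agent compete against a simulation that her bids cannot affect. Finally, we turn the resulting claims into an allocation. We write $a^+=\max(a,0)$, $U+i=U\cup\{i\}$ and $U-i=U\setminus\{i\}$.

### The soft split

Suppose each member $j$ of a non-empty set $S$ of bidders has a *level* $\ell_j\ge0$. The *soft split* gives $j$ the share
$$\sigma_j=\bigl(1-\theta(1+\ell_j)\bigr)^+,$$
where $\theta\ge0$ is chosen so that the shares sum to 1. Her *new level* is $\ell'_j=\ell_j+\sigma_j$.

As a function of $\theta$, the sum of the shares is continuous, starts at $|S|$, and strictly decreases until it reaches 0. Hence $\theta$ exists and is unique. Some share is positive, so $\theta<1$. For example, levels $(0,2,2)$ give shares $(\frac57,\frac17,\frac17)$, and levels $(0,0,2)$ give shares $(\frac12,\frac12,0)$.

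**Lemma 1.** *In a soft split:*

*(a) A bidder's share is non-increasing in her own level.*

*(b) Her new level is non-decreasing in every level, and does not fall if another bidder is removed.*

*(c) For any bidder $i$ and any $h>0$, either $\sigma_i\ge1-\ell'_i/h$, or every bidder with a positive share has new level below $h$.*

**Proof.** Raising a level or removing a bidder weakly lowers the sum of the shares at each fixed $\theta$. It therefore weakly lowers the chosen $\theta$, and weakly raises the share of every other bidder. As shares sum to 1, this proves (a). It also proves (b), except for the dependence on her own level. For that, put $a=1+\ell_i$ and note that $1+\ell'_i=\max\{a,\,1+(1-\theta)a\}$. The factor $1-\theta$ is positive and non-decreasing in $a$.

For (c), let $\rho=\theta/(1-\theta)$. If $\sigma_j>0$, substituting $\ell_j=\ell'_j-\sigma_j$ in its definition gives $\sigma_j=1-\rho\ell'_j$. If $\sigma_j=0$, then $\theta(1+\ell'_j)\ge1$, so $\rho\ell'_j\ge1$. Thus $\sigma_j=(1-\rho\ell'_j)^+$ for every bidder. The first alternative holds if $\rho\le1/h$, and the second holds otherwise. $\Box$

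### Shadows

For $U\subseteq N$, the *soft run on $U$* ignores all agents outside $U$. Levels start at 0. At item $t$, if $S_t\cap U$ is non-empty, its members move to their new levels under the soft split. Let $\ell_j^U(t)$ be the level of $j$ after item $t$.

Now take any set $B$ of items. A *shadow* with bids $B$ is an extra bidder who competes with this run without disturbing it. Her level $b_B^U(t)$ starts at 0. For $t\in B$, her *claim* $y_B^U(t)$ is her share in the soft split between herself, at level $b_B^U(t-1)$, and the agents $j\in S_t\cap U$, at levels $\ell_j^U(t-1)$. For $t\notin B$, her claim is 0. We set
$$b_B^U(t)=b_B^U(t-1)+y_B^U(t).$$
The levels $\ell^U_j$ continue to evolve as if she were absent. When $i\notin U$ and $B=B_i$, we write $y_i^U$ and $b_i^U$.

**Lemma 2.** *At every time $t$:*

*(a) If $B\subseteq B'$, then $b_B^U(t)\le b_{B'}^U(t)$. If also $t\in B$, then $y_B^U(t)\ge y_{B'}^U(t)$.*

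*(b) If $U\subseteq U'$, then $\ell_j^U(t)\ge\ell_j^{U'}(t)$ for $j\in U$, and $b_B^U(t)\ge b_B^{U'}(t)$.*

*(c) If $i\notin U$, then $b_i^U(t)\ge\ell_i^{U+i}(t)\ge\ell_i^N(t)$.*

**Proof.** Each comparison of levels is an induction on $t$ using Lemma 1(b).

In (a), an item of $B$ preserves the order of the two levels, and an item of $B'\setminus B$ can only raise the larger one. The comparison of claims then follows from Lemma 1(a).

In (b), a bidder in the smaller run has a weakly higher level. She faces a subset of the rivals, and their levels are also weakly higher. The same is true of a shadow.

In (c), the shadow faces the same rivals as agent $i$ does in the run on $U+i$. By (b), their levels are weakly higher. The last inequality is (b). $\Box$

Each agent's claim comes from a different simulation, so the claims on one item need not sum to 1. One might fear that all $k$ agents could claim most of the same item. The next lemma, which is the key to the paper, rules this out.

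**Lemma 3.** *For all bids, all $V\subseteq N$ and all $t$,*
$$\sum_{i\in V}y_i^{V-i}(t)\le2 .$$

**Proof.** Let $G$ be the set of $i\in V$ with $y_i^{V-i}(t)>0$, and let $g=|G|$. All members of $G$ bid for item $t$. Claims are at most 1, so we may suppose $g\ge3$. Put $a_j=1+\ell_j^V(t-1)$ and $A=\sum_{j\in G}a_j$.

Fix $i\in G$, and put $a'_j=1+\ell_j^{V-i}(t-1)$ for $j\in V-i$. The levels in a soft run sum to the number of items so far that had a bidder in that run. This number is no larger for $V-i$ than for $V$. Hence
$$\sum_{j\in V-i}(a'_j-a_j)\le\ell_i^V(t-1)\le a_i .$$
Every term on the left is non-negative by Lemma 2(b). Keeping only the terms with $j\in G$ gives $\sum_{j\in G-i}a'_j\le A$.

Let $\theta$ belong to the soft split that defines $y_i^{V-i}(t)$. The shares of $G-i$ in this split sum to at most 1, so
$$1\ge\sum_{j\in G-i}(1-\theta a'_j)\ge g-1-\theta A .$$
Thus $\theta\ge(g-2)/A$. The claim of $i$ is positive, and $1+b_i^{V-i}(t-1)\ge a_i$ by Lemma 2(c). Therefore
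$$y_i^{V-i}(t)=1-\theta\bigl(1+b_i^{V-i}(t-1)\bigr)\le1-(g-2)\frac{a_i}{A}.$$
Summing over $i\in G$ gives at most $g-(g-2)=2$. $\Box$

### The mechanism

We could now honour half of every claim, but this would waste food. Nor can we simply share out the remainder, as agents could then profit from their influence on the claims of others. We therefore give the remainder to agents who were left out of all the simulations.

The SHADOW LIKE mechanism has a parameter $\varepsilon\in(0,\frac25]$. It allocates an item $t$ with $S_t\ne\emptyset$ as follows.

1. Draw a fresh set $V$ containing each agent independently with probability $\varepsilon$.
2. If $S_t\subseteq V$, give the item to a uniformly random member of $S_t$.
3. Otherwise, give it to each $i\in S_t\cap V$ with probability $\varepsilon\,y_i^{V-i}(t)$. With the remaining probability, give it to a uniformly random member of $S_t\setminus V$.

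By Lemma 3, the remaining probability is at least $1-2\varepsilon$. The mechanism is thus well defined, online and non-wasteful. Item $t$ needs at most $k$ soft runs over the bids so far, or $O(tk^2\log k)$ arithmetic operations. Throughout, let
$$\delta=1-2\varepsilon-\varepsilon^2>0 .$$

## 4 Strategy-proofness

Let $\mathbb E_i$ denote expectation over a set $U\subseteq N-i$ that contains each agent other than $i$ independently with probability $\varepsilon$. For $t\in B_i$, define $d_i(t)$ by
$$x_i(t)=\varepsilon^2\,\mathbb E_i\bigl[y_i^U(t)\bigr]+d_i(t).\tag{1}$$

**Lemma 4.** *Let $t\in B_i$. Then $\delta/|S_t|\le d_i(t)\le1/|S_t|$. If $i$ adds further items to $B_i$, then $x_i(t)$ does not rise and $d_i(t)$ does not fall.*

**Proof.** Let $s=|S_t|$. Agent $i$ wins the item in one of the two uniform draws with probability
$$f=\frac{\varepsilon^s}{s}+(1-\varepsilon)\,\mathbb E_i\!\left[\frac{1-\varepsilon\sum_{j\in U}y_j^{U-j}(t)}{|S_t\setminus U|}\right].$$
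As $i\notin U$, this does not depend on her bids for other items.

Suppose we replace the numerator in the expectation by 1. We get the probability that $i$ is picked by a uniform draw from $S_t\setminus V$, or from $S_t$ if that set is empty. By symmetry, this is $1/s$. The true numerator lies in $[1-2\varepsilon,1]$ by Lemma 3. Hence $(1-2\varepsilon)/s\le f\le1/s$.

Let $\chi$ be the indicator of the event $S_t-i\subseteq U$. The definition of the mechanism gives
$$x_i(t)=f+\varepsilon^2\,\mathbb E_i\bigl[(1-\chi)\,y_i^U(t)\bigr],\qquad d_i(t)=f-\varepsilon^2\,\mathbb E_i\bigl[\chi\,y_i^U(t)\bigr].$$
Since $\varepsilon\le\frac12$, we have $\mathbb E_i[\chi]=\varepsilon^{s-1}\le1/s$. This gives the bounds on $d_i(t)$. Adding bids weakly lowers $y_i^U(t)$ by Lemma 2(a), which gives the last statement. $\Box$

**Theorem 1.** *With 0/1 utilities, SHADOW LIKE is strategy-proof for any number of agents.*

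**Proof.** Fix the bids of the other agents. By Lemma 4, replacing $B_i$ by $B_i\cap L_i$ does not lower her probability of getting any item that she likes. We may therefore suppose $B_i\subseteq L_i$. Summing (1) gives
$$u_i=\varepsilon^2\,\mathbb E_i\bigl[b_i^U(m)\bigr]+\sum_{t\in B_i}d_i(t).\tag{2}$$
Now enlarge $B_i$ to $L_i$. The first term does not fall, by Lemma 2(a). By Lemma 4, the existing terms of the sum do not fall, and each new term is at least $\delta/k$. $\Box$

The proof shows a little more. If each bid has a positive cost below $\delta/k$, then sincerity is strictly dominant. Sincere play is then the only pure Nash equilibrium, so the guarantees below also hold at equilibrium.

## 5 Impact on welfare

From now on, $\ell_i$ denotes a level in the soft run on all of $N$. Equation (2), Lemma 2(c) and Lemma 4 give
$$u_i\ge\delta\lambda_i+\varepsilon^2\ell_i(m).\tag{3}$$
For small $\varepsilon$, every agent thus keeps nearly all that LIKE would give her. The second term protects agents like agent 1 in Example 1. Let $\Lambda=4\ln k+5$.

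**Theorem 2.** *With 0/1 utilities, suppose some possible outcome of BALANCED LIKE gives agent $i$ exactly $n\ge\Lambda$ items. Then SHADOW LIKE gives her expected utility at least $\varepsilon^2n/(4\Lambda+4)$.*

**Proof.** Let $n_j$ be the number of items that $j$ currently holds in this run of BALANCED LIKE, capped at $n$. Put $\eta=\Lambda/n\le1$ and $K=2\Lambda+2$. We follow this run and the soft run together, using the potential
$$\Phi=\sum_j\phi_j,\qquad\phi_j=\exp\bigl(\eta(n_j-K\ell_j)\bigr).$$
Initially $\Phi=k$.

For each item with a bidder, we update the levels first and the counts second. Let $\phi'_j$ be the values between the two updates, and let $w$ be the winner under BALANCED LIKE. The first update lowers $\Phi$ by
$$\sum_j\phi'_j\,(e^{\eta K\sigma_j}-1)\ge\eta K\sum_j\sigma_j\phi'_j .$$
The second raises $\Phi$ by at most $(e^\eta-1)\phi'_w\le2\eta\phi'_w$, and by nothing if $n_w$ has reached the cap. There are two cases.

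- Suppose $\ell'_w>n/K$. Then $\phi'_w\le1$. The capped counts rise at most $kn$ times, so all such items together raise $\Phi$ by at most $2\eta kn=2k\Lambda$.

- Suppose $\ell'_w\le n/K$. Apply Lemma 1(c) to $w$ with $h=\ell'_w+n/(K\Lambda)$. The first alternative gives $\sigma_w\ge1/(\Lambda+1)$. In the second, every bidder $j$ with a positive share has $\ell'_j<\ell'_w+1/(\eta K)$. She also has $n_j\ge n_w$, since $w$ won, and so $\phi'_j\ge\phi'_w/e$. Either way, $\sum_j\sigma_j\phi'_j\ge\phi'_w/(\Lambda+1)$. The first update therefore lowers $\Phi$ by at least $2\eta\phi'_w$, and the item does not raise $\Phi$.

At the end $n_i=n$, so
$$\exp\bigl(\Lambda-\eta K\ell_i(m)\bigr)\le k(1+2\Lambda)\le11k^2\le e^{\Lambda/2}.$$
Hence $\ell_i(m)\ge n/(2K)$, and the result follows from (3). $\Box$

With adversarial arrivals, no online mechanism can promise much egalitarian welfare. With random arrivals, Theorem 2 gives a logarithmic guarantee.

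**Theorem 3.** *With 0/1 utilities, suppose the sets $S_t$ are drawn independently from one unknown distribution. Suppose some offline rule gives every agent expected utility at least $\gamma\ge4\Lambda$. Then SHADOW LIKE gives every agent expected utility at least $\varepsilon^2\gamma/(32\Lambda+32)$.*

**Proof.** For $j\in S$, let $p_j(S)$ be the probability that the offline rule gives item $t$ to $j$ conditional on $S_t=S$, averaged over $t$. For $j\notin S$, let $p_j(S)=0$. Then $\sum_jp_j(S)\le1$ and $\mathbb E[p_j(S_t)]\ge\gamma/m$.

Run BALANCED LIKE, with uncapped counts $n_j$. An item with bidders $S\neq\emptyset$ lowers $\sum_j2^{-n_j}$ by
$$\tfrac12\max_{j\in S}2^{-n_j}\ge\tfrac12\sum_jp_j(S)\,2^{-n_j}.$$
The expected final value of this sum is therefore at most $k(1-\frac{\gamma}{2m})^m\le ke^{-\gamma/2}$. By Markov's inequality, some agent ends with fewer than $\gamma/4$ items with probability at most $ke^{-\gamma/2}2^{\gamma/4}\le ke^{-\Lambda}\le\frac12$. So, with probability at least $\frac12$, Theorem 2 applies to every agent with $n\ge\gamma/4$. $\Box$

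By comparison, LIKE can lose a factor of $k$ here. Let each item be liked by everyone with probability $1/k$, and otherwise by everyone except agent 1. We can take $\gamma=m/k$, but LIKE gives agent 1 only $m/k^2$.

Our guarantees concern expected utilities. However, once the bids are fixed, SHADOW LIKE allocates the items independently. By the Chernoff bound, agent $i$ receives fewer than $u_i/2$ items with probability at most $e^{-u_i/8}$.

## 6 Fairness

A mechanism is *$\alpha$-envy free ex ante* if $u_i\ge\alpha\sum_{t\in L_i}x_j(t)$ for all agents $i$ and $j$. Note that $\delta\ge1-3\varepsilon$.

**Theorem 4.** *With 0/1 utilities, SHADOW LIKE is $\delta$-envy free ex ante.*

**Proof.** Let $i\ne j$. For any $U\subseteq N-j$, parts (a) and (b) of Lemma 2 give
$$\sum_{t\in L_i\cap L_j}y_j^U(t)\le b^U_{L_i\cap L_j}(m)\le b^U_{L_i}(m)\le b_i^{U-i}(m).$$
Let $Z=\mathbb E_j[b_i^{U-i}(m)]$. By (1) and Lemma 4,
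$$\sum_{t\in L_i}x_j(t)\le\lambda_i+\varepsilon^2Z .$$
Now $Z$ is also the value of $\mathbb E_i[b_i^U(m)]$ conditional on $j\notin U$. This event has probability $1-\varepsilon\ge\delta$. So (2) and Lemma 4 give $u_i\ge\delta(\lambda_i+\varepsilon^2Z)$. $\Box$

## 7 Competitive analysis

A *welfare function* is a map $W:\mathbb R_{\ge0}^k\to\mathbb R_{\ge0}$ that is symmetric, concave, non-decreasing and homogeneous, meaning $W(cv)=cW(v)$ for $c>0$. Examples are the utilitarian and egalitarian welfare, the Nash welfare $(\prod_iv_i)^{1/k}$, every power mean with exponent at most 1, and the total utility of the $r$ poorest agents.

For an instance $I$, let $\mathrm{OPT}_W(I)$ be the supremum of $W$ over the expected utility vectors of offline lotteries. A mechanism is *$R$-competitive for $(W,k,m)$* if its expected utilities $u$ satisfy $\mathrm{OPT}_W(I)\le R\cdot W(u)$ on every instance with $k$ agents, $m$ items and 0/1 utilities. Our main result is as follows.

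**Theorem 5.** *Let $W$ be any welfare function, and let $k$ and $m$ be arbitrary. If some online mechanism, strategy-proof or not, is $R$-competitive for $(W,k,m)$, then SHADOW LIKE is $(3R/\varepsilon^2)$-competitive for $(W,k,m)$. With $\varepsilon=\frac25$, it is $19R$-competitive.*

The proof uses a property that does not mention $W$. Call a vector $u$ *$c$-balanced* on an instance if, for every $z\ge0$, the number of items liked by at least one agent with $u_i\le z$ is at most $c\sum_j\min(u_j,z)$.

**Lemma 5.** *On every instance, the expected utilities of SHADOW LIKE are $(3/\varepsilon^2)$-balanced.*

**Proof.** We first show that the final soft levels are 3-balanced. Fix $z>0$ and consider
$$\Psi=\sum_j\bigl(\min(\ell_j,z)+\min(\ell_j,2z)\bigr).$$
This starts at 0 and never falls. Take an item liked by an agent $i$ with $\ell_i(m)\le z$, and apply Lemma 1(c) with $h=2z$. In the first alternative $\sigma_i\ge\frac12$, so both terms of $i$ rise by at least $\frac12$. In the second, the terms $\min(\ell_j,2z)$ rise by 1 in total. The number of such items is thus at most the final value of $\Psi$, which is at most $3\sum_j\min(\ell_j(m),z)$. The case $z=0$ follows by letting $z$ decrease to 0.

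By (3), $u_i\le z$ implies $\ell_i(m)\le z/\varepsilon^2$. So the number of items liked by such agents is at most
$$3\sum_j\min\bigl(\ell_j(m),z/\varepsilon^2\bigr)\le\frac3{\varepsilon^2}\sum_j\min(u_j,z).\qquad\Box$$

We also need a standard fact about majorization [Marshall et al., 2011]. Suppose that, for every $r$, the sum of the $r$ smallest entries of $v$ is at most the sum of the $r$ smallest entries of $v'$. Then $v'$ is coordinatewise at least some convex combination of permutations of $v$. Consequently, $W(v)\le W(v')$ for every welfare function.

**Proof of Theorem 5.** Let $M$ be the $R$-competitive mechanism and let $c=3/\varepsilon^2$. Take any instance $I$. Number the agents so that their expected utilities under SHADOW LIKE satisfy $u_1\le\dots\le u_k$. Let $Q_r=u_1+\dots+u_r$, and let $C_r$ be the number of items liked by at least one of the agents $1,\dots,r$. Lemma 5 with $z=u_r$ gives
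$$C_r\le c\,\bigl(Q_{r-1}+(k-r+1)u_r\bigr).\tag{4}$$

We build another instance $J$ with $m$ items. In phase $r=1,\dots,k$, there arrive $C_r-C_{r-1}$ items liked by exactly the agents $r,\dots,k$. The remaining items are liked by no one. We can match the items of $I$ whose lowest numbered bidder is $r$ with the items of phase $r$. This only enlarges the set of agents who like each item, so $\mathrm{OPT}_W(I)\le\mathrm{OPT}_W(J)$.

Assign the agents to the roles $1,\dots,k$ of $J$ by a uniformly random permutation, and run $M$. Let $v_r$ be the expected utility of role $r$. The competitive guarantee of $M$ holds for each permutation. Averaging, and using the symmetry and concavity of $W$, we get
$$\mathrm{OPT}_W(J)\le R\cdot W(v).$$

Up to the end of phase $r$, the input depends only on who holds the roles $1,\dots,r-1$. So the roles $r,\dots,k$ all expect the same number of items from the first $r$ phases. Role $r$ likes exactly these items, so this number is $v_r$. Each earlier role also gets all its utility from these $C_r$ items. With $P_r=v_1+\dots+v_r$, we therefore have
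$$P_{r-1}+(k-r+1)v_r\le C_r.\tag{5}$$

Let $D_r=P_r-cQ_r$. Together, (4) and (5) give
$$(k-r+1)D_r\le(k-r)D_{r-1}.$$
As $D_0=0$, we have $P_r\le cQ_r$ for every $r$. The $r$ smallest entries of $v$ sum to at most $P_r$, so the majorization fact gives $W(v)\le W(cu)=cW(u)$. Hence $\mathrm{OPT}_W(I)\le cR\cdot W(u)$. $\Box$

Nash welfare shows that LIKE is far from having this property.

**Theorem 6.** *With 0/1 utilities, SHADOW LIKE is $\frac{3}{\varepsilon^2}\bigl(1+\ln\frac m\delta\bigr)$-competitive for Nash welfare. The competitive ratio of LIKE is $\Omega(k/\log k)$ even when $m=k$.*

**Proof.** We keep the notation above. We may suppose that every agent likes some item, as otherwise the optimum is 0. Then $u_1\ge\delta/k$ by (3).

Let $o$ be the expected utility vector of any offline lottery, so that $o_1+\dots+o_r\le C_r$. With $u_0=0$, the right side of (4) equals $c\sum_{s\le r}(k-s+1)(u_s-u_{s-1})$. The weights $1/u_r$ are positive and non-increasing, so summation by parts gives
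$$\sum_r\frac{o_r}{u_r}\le c\sum_{j}\sum_{r\le j}\frac{u_r-u_{r-1}}{u_r}\le c\sum_j\Bigl(1+\ln\frac{u_j}{u_1}\Bigr)\le ck\Bigl(1+\ln\frac m\delta\Bigr).$$
The last step uses the concavity of the logarithm and $\sum_ju_j\le m$. The first claim now follows from the AM-GM inequality.

For LIKE, let $g=\lceil k/\ln k\rceil$ agents like all $k$ items. Let every other agent $i$ like only item $i$. Giving item $i$ to agent $i$, for every $i$, has Nash welfare 1. LIKE gives each of the first $g$ agents at most $k/g$, and each of the others $1/(g+1)$. Its Nash welfare is thus at most $(2k)^{g/k}/(g+1)=O(\log k/k)$. $\Box$

Without incentives, 1-balanced utilities are possible. *Water-filling* pours each item into the bidders with the lowest expected utility. An item liked by an agent who ends at or below $z$ is then poured entirely below $z$. This does not survive strategy-proofness.

**Theorem 7.** *With 5 agents and 0/1 utilities, no strategy-proof online mechanism has 1-balanced expected utilities on every instance.*

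**Proof.** Suppose a mechanism is always 1-balanced. Taking $z$ large shows that it is non-wasteful. Now let $T$ be a set of agents who between them like every item that anyone likes. Taking $z=\max_{i\in T}u_i$ gives $\sum_ju_j\le\sum_j\min(u_j,z)$. So $T$ contains an agent of maximum utility.

We apply this to prefixes of the following instance.

| | $a$ | $b$ | $c$ | $d$ | $e$ | $f$ |
|---|---|---|---|---|---|---|
| Agent 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| Agent 2 | 1 | 1 | 0 | 0 | 0 | 1 |
| Agent 3 | 1 | 1 | 0 | 0 | 0 | 0 |
| Agents 4, 5 | 0 | 0 | 1 | 1 | 1 | 0 |

After $b$, the sets $\{1\}$, $\{2\}$ and $\{3\}$ force $u_1=u_2=u_3=\frac23$. After $e$, we have $u_1+u_4+u_5=\frac{11}3$, and the sets $\{1\}$, $\{2,4\}$ and $\{2,5\}$ force $u_1=u_4=u_5=\frac{11}9$. After $f$, we have $u_1+u_2=\frac{26}9$, and the sets $\{1\}$ and $\{2,4\}$ force $u_1=\frac{13}9$.

Suppose instead that agent 1 does not bid for $a$ or $b$. After $b$, we have $u_2=u_3=1$. After $e$, the sets $\{1,2\}$, $\{2,4\}$ and $\{2,5\}$ force $u_1=u_4=u_5=1$. After $f$, the sets $\{1,3\}$ and $\{2,4\}$ force $u_1=u_2=\frac32$. As $\frac32>\frac{13}9$, agent 1 has gained. $\Box$

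## 8 Related work

Aleksandrov and Walsh [2019] characterize the non-wasteful mechanisms that are strategy-proof for general additive utilities. In these mechanisms, an agent's chance of an item cannot depend on her own earlier bids. SHADOW LIKE relies on such dependence, which the 0/1 domain permits. Offline, this domain allows strategy-proofness together with maximum Nash welfare [Halpern et al., 2020; Babaioff et al., 2021].

Dynamic max-min fairness is a divisible analogue of BALANCED LIKE. Freeman et al. [2018] show that it is manipulable, and Fikioris et al. [2021] bound the gain from manipulation by a factor of $\frac32$. That result keeps exact balance and approximates strategy-proofness, whilst ours does the reverse.

The closest result to Theorem 5 is due to Banerjee et al. [2026]. They prove that, without incentives, water-filling is minimax optimal for a broad class of objectives simultaneously. Deo-Campo Vuong [2026] studies indivisible resources. Our step from Lemma 5 to Theorem 5 is an approximate form of this kind of majorization argument, and its randomly relabelled nested instances go back to Karp et al. [1990]. Also without incentives, Huang et al. [2023] give logarithmic bounds for Nash welfare with binary values, and Kawase and Sumita [2022] study egalitarian welfare under adversarial and random arrivals. What is new here is a mechanism that has such guarantees whilst being exactly strategy-proof and non-wasteful.

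Several of our tools are borrowed. The soft split is the formula for equilibrium shares in a lottery contest [Hillman and Riley, 1989]. Measuring an agent against the market without her is the idea behind VCG payments, and Cole et al. [2013] use it without money. Faltings [2004] gives a mechanism's surplus to a randomly excluded agent. The exponential potentials in Section 5 are standard in online load balancing.

## 9 Conclusions

With 0/1 utilities, a single non-wasteful and strategy-proof mechanism is within a constant factor of the best online competitive ratio for every welfare function in the sense of Section 7. Table 1 compares it with the two mechanisms of Aleksandrov et al. [2015].

| | LIKE | BALANCED LIKE | SHADOW LIKE |
|---|---|---|---|
| strategy-proof | yes | no for $k\ge3$ | yes |
| envy free ex ante | yes | yes | up to a factor $\delta$ |
| bounded envy ex post | no | yes | no |
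| fraction of a BALANCED LIKE utility of at least $\Lambda$ | as low as $1/k$ | n/a | $\Omega(1/\log k)$ |
| Nash ratio for $m=k$ | $\Omega(k/\log k)$ | not studied here | $O(\log k)$ |
| within a constant of the best online ratio for all $W$ | no | not studied here | yes |

*Table 1: Results for 0/1 utilities and fixed $\varepsilon$. The first three entries for LIKE and BALANCED LIKE are from Aleksandrov et al. [2015].*

Our constants are large, so the bounds improve on those of LIKE only when there are many agents. Theorem 7 rules out exact balance, but the best constant in Theorem 5 remains open. We also do not know whether the logarithm in Theorem 2 is needed, or whether Theorem 5 can be combined with exact envy freeness ex ante or bounded envy ex post.
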